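# DIRECT PROOFS OF TENNEY'S SENSOR SCHEDULING THEOREMS, WITH A CORRECTION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Tenney's theory of open loop sensor scheduling has three main steps: a reduction to a deterministic problem, a maximum condition for optimal schedules, and a theorem that a primary sensor which starts behind is never used. We prove the first two in full, without backward induction or the Pontryagin principle, and show that the maximum condition is also sufficient. We prove the third, for right-continuous schedules, by showing that one scalar function is nondecreasing. Here "primary" must mean that the switch surface from every sensor in use is closed, including during mixtures. Under the narrower meaning used in Tenney's tests, the third theorem is false, as two explicit examples show. The corrected theorem covers his surveillance and search applications.

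## I. Introduction

**The problem:** An observer with M sensors, usable one at a time, must tell K hypotheses apart. Tenney [1] measures the ambiguity of the posterior distribution by an *obscurity function* and asks which schedule, fixed in advance, minimizes the expected total obscurity. His answer is a chain of three theorems.

1. The expected cost obeys a deterministic linear recursion [1, Theorem 3].
2. In the continuous version of that recursion, an optimal schedule uses only sensors with the largest projection on a certain vector $z(t)$ [1, Theorem 5].
3. With time reversed, a *primary* sensor which is initially behind some other sensor never enters the schedule [1, Theorem 10].

The third is the culmination of the report and rests on the other two. We treat the whole chain and use no lemma of [1].

The third statement needs a correction. It holds when the definition of "primary" takes account of every sensor in use, whether alone or in a mixture. In practice [1] checks only sensors with neighboring sectors, each acting alone. With that hypothesis the statement is false. We prove the former version and refute the latter.

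**Applications:** For stationary primary sensors, the third theorem turns a two point boundary value problem into a greedy rule. We verify the corrected hypothesis for the surveillance and search models of [1].

**Perspective:** The model, the three statements, and the idea of a closed switch surface are Tenney's. We know of no proof of the chain other than his. It uses backward induction, then the Pontryagin principle with a change of variables, and then a study of individual switch surfaces. Its last step does not check what happens when the sensor in use changes.

Our first two proofs apply familiar ideas. The first is the multiplicativity of Hellinger integrals [2]; see [3,4] for the use of these integrals in selecting signals and sensors. The second is the convexity argument of optimal search theory, as in Brown [5] and Stromquist and Stone [6]. For the third we follow the *upper envelope* of the switching functions. Comparing slopes where a function touches an envelope is also standard [7]. Here it handles all switches and mixtures in one step, with no control polytope, second derivatives, or classification of singular arcs. Greedy rules have been justified by other means in a Gaussian estimation model [8].

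**Overview:** Section II states the problem. Sections III and IV contain the three proofs. Section V derives the greedy rule, and section VI gives the applications and counterexamples. An appendix, not used elsewhere, treats measurable schedules under a differential form of closure.

## II. Problem Statement

**Hypotheses and observations:** Fix a sensor sequence $j(1),\dots,j(T)$. Under hypothesis $H_k$ the observations are independent, and sensor $j$ at time $t$ gives an observation with density $p_{jk}(y;t)$. Let $\pi(0)$ be the prior and $\pi(t)$ the posterior after $t$ observations. Write $E_t$ for expectation conditional on those observations.

**Cost:** The obscurity function is

$$v(\pi)=\sum_{i=1}^N b_i v_i(\pi),\qquad v_i(\pi)=\prod_{k=1}^K \pi_k^{\rho_{ik}},$$

where $b_i\ge0$, $\rho_{ik}\ge0$ and $\sum_k\rho_{ik}=1$. Factors with exponent zero are omitted. The cost is the expected sum of $v(\pi(t))$ over the horizon. Put

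$$\alpha_{ij}(t)=\int\prod_k p_{jk}(y;t)^{\rho_{ik}}\,dy,\qquad c_i=v_i(\pi(0)).$$

## III. Reduction to a Deterministic Problem

**Theorem 1:** For a fixed sensor sequence and $t\le s\le T$,

$$E_t\,v_i(\pi(s))=v_i(\pi(t))\prod_{r=t+1}^{s}\alpha_{i,j(r)}(r). \tag{1}$$

Consequently $E_t\sum_{s=t}^{T-1}v(\pi(s))=\sum_i x_i(t)\,v_i(\pi(t))$, where

$$x_i(t)=\alpha_{i,j(t+1)}(t+1)\,x_i(t+1)+b_i,\qquad x_i(T)=0. \tag{2}$$

**Proof:** Let $f_k$ be the joint density under $H_k$ of the observations at times $t+1,\dots,s$. Their density given the past is $f=\sum_k\pi_k(t)f_k$, and Bayes' rule reads $f\pi_k(s)=\pi_k(t)f_k$. Since the exponents in $v_i$ sum to one,

$$f\,v_i(\pi(s))=v_i(\pi(t))\prod_k f_k^{\rho_{ik}}.$$

Each $f_k$ is a product over time, so integration gives (1). Summing (1) gives the coefficients $x_i(t)=b_i\sum_{s=t}^{T-1}\prod_{r=t+1}^s\alpha_{i,j(r)}(r)$, which satisfy (2). □

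If the cost is summed over $s=t+1,\dots,T$ instead, the same calculation gives (2) with $b_i$ also multiplied by $\alpha_{i,j(t+1)}(t+1)$. The report prints this second range together with the first recursion.

**The continuous problem:** Tenney's continuous model uses the *clarification coefficients* $a_{ij}=-\ln\alpha_{ij}$, allows time sharing, and reverses time [1, (52)–(53)]. We adopt it as it stands. From now on, $t=0$ is the end of the observation period and $t=T$ is its beginning.

Sensor $j$ has a continuously differentiable vector $a_j(t)=(a_{1j}(t),\dots,a_{Nj}(t))$. A *schedule* is a measurable function $u$ on $[0,T)$ with $u_j\ge0$ and $\sum_j u_j=1$. Sensor $j$ is *applied* at $t$ if $u_j(t)>0$. With $a^u=\sum_j u_ja_j$, the problem is to minimize

$$J(u)=\sum_i c_ix_i(T),\qquad \dot x_i=-a_i^u x_i+b_i,\quad x_i(0)=0. \tag{3}$$

## IV. Optimal Solution of the Reduced Problem

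**Necessary and sufficient conditions:** Given $u$, define

$$q_i(t)=b_ic_i\exp\Big(-\int_t^T a_i^u\Big),\qquad z_i(t)=\int_0^t q_i.$$

Solving (3) gives $J(u)=\sum_i\int_0^T q_i$. By construction, $q_i(T)=b_ic_i$ and

$$\dot z=q,\qquad z(0)=0,\qquad \dot q_i=a_i^u q_i. \tag{4}$$

These are the state and costate equations of [1, Theorem 5], so only its maximum condition remains to be proved.

**Theorem 2:** A schedule $u$ is optimal if and only if, for almost every $t$,

$$\langle z(t),a^u(t)\rangle=\max_j\,\langle z(t),a_j(t)\rangle. \tag{5}$$

**Proof:** For another schedule $w$, put $d_i(t)=\int_t^T(a_i^u-a_i^w)$. For $0\le\varepsilon\le1$,

$$J\big(u+\varepsilon(w-u)\big)=\sum_i\int_0^T q_i\,e^{\varepsilon d_i}\,dt. \tag{6}$$

This is convex in $\varepsilon$. Exchanging the order of integration shows that its slope at zero is

$$\sum_i\int_0^T q_id_i\,dt=\int_0^T\langle z,a^u-a^w\rangle\,dt.$$

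If (5) holds, the slope is nonnegative, so $J(w)\ge J(u)$. If (5) fails, some sensor $j$ has $\langle z,a_j\rangle>\langle z,a^u\rangle$ on a set of positive measure. Let $w$ use $j$ there and agree with $u$ elsewhere. The slope is then negative, so $u$ is not optimal. □

If $u$ is right-continuous, failure of (5) at one time implies failure on an interval. An optimal right-continuous schedule therefore satisfies (5) everywhere. Changing $u$ only on such an interval shows that Theorem 2 also holds within the class of piecewise continuous schedules. These become right-continuous after a change at finitely many times.

**Primary sensors:** A *trajectory* is a right-continuous schedule together with a solution of (4) and (5) having $q(0)\ge0$. Fix a sensor $j_0$ and set

$$g_j=\langle z,a_j-a_{j_0}\rangle,\qquad G=\max_j g_j.$$

Thus $G\ge g_{j_0}=0$ is the amount by which $j_0$ trails the best sensor, and (5) says that

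$$g_j(t)=G(t)\quad\text{whenever } j \text{ is applied at } t. \tag{7}$$

Each $g_j$ vanishes at zero and has the continuous derivative

$$\dot g_j=\langle q,a_j-a_{j_0}\rangle+\langle z,\dot a_j-\dot a_{j_0}\rangle.$$

The inequality $\dot g_j\ge0$ is [1, (85)]. Tenney's notion of closure is that this inequality cannot be lost while $j$ is applied.

**Definition:** The surface from $j$ to $j_0$ is *closed* along a trajectory if, on every interval $[s,t)$ throughout which $j$ is applied,

$$\dot g_j(s)\ge0\quad\Longrightarrow\quad \dot g_j\ge0\ \text{ on }[s,t). \tag{8}$$

Sensor $j_0$ is *primary* along the trajectory if this holds for every $j$.

The condition is automatic for $j=j_0$ and for sensors which are never applied.

**Theorem 3:** If $j_0$ is primary along a trajectory, then $G$ is nondecreasing. If in addition

$$\langle q(0),a_{j_0}(0)\rangle<\max_j\,\langle q(0),a_j(0)\rangle, \tag{9}$$

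then $G>0$ on $(0,T]$, and $j_0$ is never applied.

**Proof:** Since $G$ is continuous, there is a largest $\tau\le T$ such that $G$ is nondecreasing on $[0,\tau]$. Suppose $\tau<T$, and take a sensor $j$ applied at $\tau$. By right-continuity it is applied on some interval $[\tau,\tau+\delta)$, and there $g_j=G$.

We have $\dot g_j(\tau)\ge0$. For $\tau=0$ this follows from $g_j=G\ge0=g_j(0)$ on $[0,\delta)$. For $\tau>0$ it follows from

$$g_j(s)\le G(s)\le G(\tau)=g_j(\tau)\qquad(s<\tau).$$

By (8), $G=g_j$ is nondecreasing on $[\tau,\tau+\delta)$, contrary to the choice of $\tau$. Hence $\tau=T$.

Under (9) some $\dot g_j(0)$ is positive. Thus $G(t)>0$ for all small $t>0$, and therefore for all $t>0$. By (7), $j_0$ is not applied at any positive time. By right-continuity it is not applied at zero either. □

**Relation to Tenney's Theorem 10:** The report asks for closure from the sensors *adjacent* to $j_0$. Its printed definition of adjacency, that the joining segment lie in the convex hull, is met by every pair. If this is taken literally, and a sensor in a mixture counts as applied, then Theorem 3 gives Theorem 10, including time varying coefficients and singular arcs.

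The report's actual usage is narrower. Call two sensors *neighbors* if their sectors meet, that is, if both maximize $\langle z,a_j\rangle$ for some $z$ with positive entries. Call $j_0$ *pairwise primary* if, along every trajectory, (8) holds on the intervals where a neighbor $j$ of $j_0$ is applied alone. This is the property checked by the tests in [1]. Section VI shows that it does not suffice. It does give the following.

**Corollary 3A:** Let $j_0$ be pairwise primary and let a trajectory satisfy (9). Suppose that on $[0,t_1)$ it uses no mixture, and no sensor other than $j_0$ and its neighbors. Then $G>0$ on $(0,t_1]$, so $j_0$ does not appear up to time $t_1$.

**Proof:** Apply Theorem 3 with horizon $t_1$. □

## V. Computation of Optimal Schedules

Monotonicity of $G$ also gives the consequences used in [1, Corollary 10A and (104)] to select sensors.

**Corollary 3B:** Let $j_0$ be primary along a trajectory.

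a) The times at which $j_0$ attains the maximum in (5) form an initial interval, possibly just $\{0\}$.

b) If the vectors $a_j$ are constant, every sensor $j$ applied at $t$ satisfies $\langle q(t),a_j\rangle\ge\langle q(t),a_{j_0}\rangle$.

**Proof:** The times in (a) are the zeros of the nondecreasing function $G$, and $G(0)=0$. In (b), $g_j=G$ on an interval starting at $t$, so $\langle q(t),a_j-a_{j_0}\rangle=\dot g_j(t)\ge0$. □

Thus if all sensors are stationary and primary, a right-continuous optimal schedule is greedy: it applies only maximizers of $\langle q(t),a_j\rangle$. At the beginning of the observation period these scores are the known numbers $\sum_i b_ic_ia_{ij}$, whatever the horizon.

## VI. Examples

**Surveillance and search:** Assume positive priors and weights. In the surveillance model of [1], $a_j=\beta_je_j$, where $\beta_j>0$ and $e_j$ is a coordinate vector. With $m_j=\beta_jq_j$ we have $\dot g_j=m_j-m_{j_0}$.

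In the search model, the terms are $(\pi_k\pi_l)^{1/2}$ for $0\le k<l\le K$, each with unit weight. Sensor $j\in\{1,\dots,K\}$ has coefficient $\beta>0$ on the terms containing $\pi_j$ and zero on the others. Put $u_0=0$ and $m_k(t)=\sqrt{\pi_k}\exp(-\beta\int_t^Tu_k)$, where $\pi$ is the prior. Then $q_{kl}=m_km_l$, so

$$\dot g_j=\beta\,(m_j-m_{j_0})\sum_{k\ne j,j_0}m_k.$$

In both models $\dot g_j$ has the sign of $m_j-m_{j_0}$. Each $m_k$ is nondecreasing, and is constant while sensor $k$ is off.

If (8) failed, there would be an interval $[s,t]$ on which $j$ is applied, with $\dot g_j(s)=0$ and $\dot g_j<0$ on $(s,t]$. Then $g_j>g_j(t)\ge0$ on $[s,t)$, so $j_0$ is off there. Hence $m_j-m_{j_0}$ starts at zero and cannot decrease, a contradiction. Every sensor is therefore primary along every optimal trajectory, and the greedy rule applies.

**A mixture defeats the pairwise test:** Take three sensors,

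$$a_0=(3,3,0),\qquad a_1=(3,1,1),\qquad a_2=(1,3,1).$$

All are neighbors, since they tie at $z=(1,1,2)$. They are the unique maximizers at $(1,1,1)$, $(2,1,3)$ and $(1,2,3)$ respectively, so none is superfluous.

By inspection, $(a_{ij}-1)(a_{ij}-a_{il})\ge0$ for all $i,j,l$. This is Tenney's test [1, (76)] with $\gamma=1$. It shows that $e^{-t}\langle q,a_j-a_l\rangle$ is nondecreasing while $j$ is applied alone. Hence all three sensors are pairwise primary.

Let $j_0=0$ and $q(0)=(1,1,3)$. Condition (9) reads $6<7$. Apply sensors 1 and 2 in equal parts until $t=\ln2$. Then

$$q=(e^{2t},e^{2t},3e^t),\qquad g_1=g_2=(e^t-1)(2-e^t)\ge0,$$

so (5) holds. From $t=\ln2$ onward apply sensor 0. Now $g_1=g_2$ starts at zero and has derivative $6-8e^{3(t-\ln2)}<0$, so (5) still holds. Thus sensor 0 appears, although it is pairwise primary and satisfies (9).

For $T=\ln4$ and $(b_ic_i)=(32,32,6)$, this schedule is optimal by Theorem 2. It is the only optimum up to null sets, because (6) is strictly convex unless $a^w=a^u$ almost everywhere, and the three vectors are affinely independent. The greedy rule fails as well. For $3/2<e^t<2$, sensor 0 uniquely maximizes $\langle q,a_j\rangle$ but is off.

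**A non-neighbor defeats the pairwise test:** The conclusion can also fail without any mixture. Take $j_0=0$ and

$$a_0=(20,20,0),\quad a_1=(20,2,2),\quad a_2=(2,20,2),\quad a_3=(6,6,3).$$

For $z$ with positive entries,

$$3g_1+3g_2-4g_3=2z_1+2z_2>0.$$

Hence $g_3\ge\max(g_1,g_2)$ forces $g_3>0$, and sensors 0 and 3 are not neighbors. While sensor 1 is applied alone, $\dot g_1=2q_3-18q_2$ is a constant multiple of $e^{2t}$ and keeps its sign. The same holds for sensor 2 by symmetry. Thus sensor 0 is pairwise primary.

Let $q(0)=(8,7,168)$, so that (9) reads $300<594$. Apply sensors 3, 1 and 0 in turn, as follows. Throughout, $q_1>q_2$, and so $g_1-g_2=18(z_1-z_2)\ge0$.

1. Under sensor 3, $g_3-g_1=14(e^{3t}-1)(3-e^{3t})$. Thus (5) holds until $e^{3t}=3$. At that time $q=(72,63,504)$ and $g_1=56$.
2. After a further time $s$ under sensor 1, $\dot g_1-\dot g_3=1008e^{20s}-756e^{2s}>0$ and $g_1=119-63e^{2s}$. Thus (5) holds until $e^{2s}=17/9$, when $g_1=0$.
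3. Under sensor 0, $q_1$ and $q_2$ grow by a common factor while $q_3$ is fixed. Hence $\dot g_1$ stays negative and $\dot g_1-\dot g_3=14q_1-4q_2-q_3$ stays positive. Thus (5) holds from then on.

Sensor 0 again appears. Stopping at any $T$ in the third phase and setting $b_ic_i=q_i(T)$ makes this schedule optimal.

Both examples arise from testing problems. Take six equally likely hypotheses and $v_i=(\pi_{2i-1}\pi_{2i})^{1/2}$. Let sensor $j$ give Gaussian observations of unit variance whose means under $H_{2i-1}$ and $H_{2i}$ differ by $\sqrt{8a_{ij}}$. Then $\alpha_{ij}=e^{-a_{ij}}$, and the $b_i$ can be chosen to give the required weights.

## VII. Summary and Future Directions

The deterministic reduction follows from one application of Bayes' rule. The maximum condition and its converse follow from convexity of the exponential. The exclusion of a primary sensor follows because its deficit $G$ cannot decrease. For this last step, closure cannot be restricted either to unmixed sensors or to neighbors.

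It would be useful to have a finite test on stationary vectors $a_j$ which decides whether a sensor is primary along every trajectory. The first counterexample shows that closure for each sensor acting alone is not such a test.

## APPENDIX: MEASURABLE SCHEDULES

A measurable schedule need not apply any sensor throughout an interval, so (8) may be vacuous. One can use instead a differential inequality of the kind in [1, (80)–(81)].

**Statement:** Let the $a_j$ be twice continuously differentiable, and let a measurable schedule satisfy (4) and (5) almost everywhere. Suppose there is a constant $L\ge0$ such that, for every $j$, $\ddot g_j\ge-L|\dot g_j|$ at almost every time when $j$ is applied. Then $G$ is nondecreasing. Under (9), $u_{j_0}=0$ almost everywhere.

**Proof:** The $\dot g_j$ have a common Lipschitz constant $C$, so $G+Ct^2/2$ is convex and Lipschitz. Let $p$ be the right derivative of $G$. Then $p$ is bounded and $p+Ct$ is nondecreasing. Hence $p$ has no downward jumps, and $p(r)-p(s)\ge\int_s^r\dot p$ for $s<r$.

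If two almost everywhere differentiable functions agree on a measurable set, their derivatives agree almost everywhere on it. Apply this twice on the set where $j$ is applied, using (7). There $p=\dot g_j$ and $\dot p=\ddot g_j$ almost everywhere. These sets cover $[0,T)$, so $\dot p\ge-L|p|$ almost everywhere.

Since $G\ge0=G(0)$, we have $p(0)\ge0$. Suppose $p(t)<0$, and let $s=\sup\{r<t:p(r)\ge0\}$. Then $p(s)\ge0$, so $s<t$ and $p<0$ on $(s,t]$. On that interval $|p(r)|\le L\int_s^r|p|$. Gronwall's inequality gives $p(t)=0$, a contradiction.

Thus $G$ is nondecreasing. Under (9) it is positive on $(0,T]$, as in Theorem 3, and (7) gives $u_{j_0}=0$ almost everywhere. □
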